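# Characterizing Learnability from Augmented Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner trained on fully augmented data no longer knows which inputs were the original ones. This can destroy learnability, and no combinatorial description of the hypothesis classes that survive was known. We give one. A class is learnable from augmented data if and only if its VC dimension across orbits is finite and any two of its hypotheses break invariance differently on a bounded number of orbits. Up to a logarithm, the sample complexity of a nondegenerate class is $1/\epsilon$, $1/\epsilon^2$ or infinite, and we identify the classes in each regime. The quadratic rate occurs with noiseless labels and VC dimension one. We also determine the optimal rate for noisy labels, and prove a worst-case optimal bound for empirical risk minimization under augmentations that need not form a group.

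## 1 Introduction

We study learning from augmented data. Each training input is replaced by all of its label-preserving transformations, while test inputs arrive untransformed.

Shao, Montasser and Blum [1] introduced the PAC model for this setting and showed that forgetting the original inputs can make an easy class hard. They bounded the sample complexity through a quantity $\mu$, a supremum of densities of generalized one-inclusion graphs, and bounded $\mu$ from below by a shattering dimension. A finite $\mu$ gives the usual rate $1/\epsilon$. There was no matching combinatorial condition, and as we will see, $\mu$ can be infinite for a learnable class. This leaves the question: *which classes can be learned from augmented data alone, and at what rate?*

Our presentation follows the analysis of self-supervised learning by Dubois, Hashimoto, Ermon and Liang [2]. They factor every invariant task through a *maximal invariant*. They then show that encoders that are optimal for the worst empirical risk minimizer (ERM) must satisfy a dimension condition and an invariance condition, and that the remaining error lies on orbits unseen in training.

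An augmented sample is exactly a sample viewed through a maximal invariant. We therefore push the hypothesis class through it as well, and ask how much non-invariance a learner can tolerate. This yields:

- a necessary and sufficient condition for learnability, again consisting of a dimension condition and an invariance condition (Theorem 1);
- a trichotomy of rates, whose quadratic upper bound is tight including its logarithm (Theorem 2 and Proposition 1);
- the optimal rate under label noise, where strictly fewer classes are learnable (Theorem 3);
- a bound for the worst ERM that improves the $\log^3$ factor of [1] to one logarithm and holds without a group (Theorem 4).

## 2 Problem statement

### 2.1 Invariant tasks

Let $\mathcal X$ be an input space, assumed countable to avoid measurability questions. Augmentations define an equivalence relation on $\mathcal X$. We call its classes *orbits* and write $\mathcal Z$ for the set of orbits. The map $M:\mathcal X\to\mathcal Z$ sending an input to its orbit is a maximal invariant: every invariant function factors through it [2, 3].

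Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain at least two hypotheses. The risk of a predictor $g$ under a distribution $p$ on $\mathcal X\times\{0,1\}$ is $R_p(g)=\Pr[g(x)\ne y]$.

**Definition 1.** A distribution $p$ is a *realizable invariant task* if $y=c(M(x))$ almost surely for some $c:\mathcal Z\to\{0,1\}$, and $R_p(h^*)=0$ for some $h^*\in\mathcal H$.

The target $h^*$ need not be invariant. It may, for instance, classify upright images correctly and fail on rotated ones. This is the relaxed realizable setting of [1].

### 2.2 Learning from augmented data

**Definition 2.** A *learner* receives $(M(x_i),y_i)_{i\le n}$, where the $(x_i,y_i)$ are drawn independently from $p$, and returns a predictor $\hat h:\mathcal X\to\{0,1\}$. It may be randomized, and $\hat h$ need not lie in $\mathcal H$.

The sample complexity $n(\epsilon,\delta)$ is the least $n$ for which some learner achieves $R_p(\hat h)\le\epsilon$ with probability at least $1-\delta$ on every realizable invariant task. The class is *learnable from augmented data* if $n(\epsilon,\delta)$ is always finite.

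This is the quantity $\mathcal M_{\mathrm{DA}}$ of [1]. Throughout, $C$ and $c_0$ denote positive absolute constants, and we state results for $\epsilon,\delta\le10^{-4}$.

## 3 Theoretical framework for realizable tasks

### 3.1 Characterizing learnable classes

We say that $h$ *splits* an orbit if it is not constant on it. Its *trace* $\bar h:\mathcal Z\to\{0,1,*\}$ equals $*$ on split orbits and the value of $h$ elsewhere. We build up the characterization in three steps.

**Invariant hypotheses.** If no hypothesis splits an orbit, we face ordinary learning on $\mathcal Z$. The relevant parameter is the *VC dimension across orbits* [1]:
$$d=\sup\{|S| : S\subseteq\mathcal X\text{ is shattered by }\mathcal H\text{ and meets each orbit at most once}\}.$$

**Split orbits.** If $h$ splits $z$, both labels on $z$ are compatible with $h$, since the hidden input could lie on either side. Training data therefore never reveal *how* the target splits an orbit. This does no harm when all hypotheses that split $z$ do so in the same way.

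**Conflicts.** Two hypotheses *conflict* on $z$ if both split $z$ and their restrictions to $z$ differ. Labels of other orbits cannot resolve a conflict between two hypotheses with the same trace. Define
$$\kappa=\sup_{h,h'\in\mathcal H}\big|\{z : h\text{ and }h'\text{ conflict on }z\}\big|.$$
Although $\kappa$ involves only pairs of hypotheses, it is the only new obstruction.

**Theorem 1.** *A class is learnable from augmented data if and only if it satisfies both of the following.*

- ***Dimension:*** $d<\infty$.
- ***Shared non-invariance:*** $\kappa<\infty$.

### 3.2 The impact of augmentations on sample complexity

The rate depends on how the orbits on which different hypotheses are invariant overlap. A *block system of order $b$* consists of hypotheses $h_1,\dots,h_b\in\mathcal H$ and disjoint sets $B_1,\dots,B_b$ of $b$ orbits each, such that $h_j$ splits $z\in B_l$ if and only if $l\ne j$. Let $\sigma\ge0$ be the supremum of the orders of block systems.

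**Theorem 2.** *For every class,*
$$n(\epsilon,\delta)\ \ge\ \frac{1}{32\epsilon}\max\Big\{d-1,\ \kappa-1,\ \min\big(\sigma-1,\lfloor\tfrac1{8\epsilon}\rfloor\big)\Big\},$$
$$n(\epsilon,\delta)\ \le\ \frac C\epsilon\Big((d+\kappa)\min\big(\sigma+1,\tfrac1\epsilon\big)\log\tfrac1\epsilon+\log\tfrac1\delta\Big).$$
*In particular, for a fixed class and fixed $\delta$, exactly one of the following holds.*

1. *$d,\kappa,\sigma$ are finite. Then $n(\epsilon,\delta)$ is $O(\epsilon^{-1}\log\frac1\epsilon)$, and it is $\Omega(\epsilon^{-1})$ if $d\ge2$.*
2. *$d,\kappa$ are finite and $\sigma=\infty$. Then $n(\epsilon,\delta)$ is $O(\epsilon^{-2}\log\frac1\epsilon)$ and $\Omega(\epsilon^{-2})$.*
3. *$d$ or $\kappa$ is infinite. Then $n(\epsilon,\delta)=\infty$.*

Theorem 1 follows from Theorem 2.

All three regimes occur with a single bit flip as the augmentation. Take $\mathcal X=\mathcal Z\times\{0,1\}$ with orbits $\{z\}\times\{0,1\}$. For $P\subseteq\mathcal Z$, define
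$$h_P(z,1)=1,\qquad h_P(z,0)=\mathbb 1[z\in P].\tag{1}$$
These hypotheses never conflict. With $\mathcal Z=\mathbb N^2$ we obtain the following classes, each of VC dimension one.

| Example | Hypotheses | $\kappa$ | $\sigma$ | Regime |
|---|---|---|---|---|
| (a) | $h_\emptyset$ and $h_{\mathcal Z}$ | $0$ | $1$ | 1 |
| (b) | $h_P$ for $P$ a row of $\mathbb N^2$ | $0$ | $\infty$ | 2 |
| (c) | $(z,b)\mapsto b$ and $(z,b)\mapsto1-b$ | $\infty$ | $0$ | 3 |

In the second regime, the upper bound cannot be improved as a function of $d+\kappa$ and $\epsilon$.

**Proposition 1.** *For every $k\ge1$ there is a class of VC dimension at most $2k$, with orbits of size two and $\kappa=0$, such that $n(\epsilon,\delta)\ge c_0k\,\epsilon^{-2}\log\frac1\epsilon$ for all $\epsilon,\delta\le10^{-4}$.*

## 4 A learner for augmented data

The learner can test a hypothesis only on orbits where that hypothesis is invariant. It therefore collects several hypotheses that pass the test and are jointly invariant on as much of the sample as possible.

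Write $z_i=M(x_i)$, and call $h$ *compatible* if $\bar h(z_i)\in\{y_i,*\}$ for all $i$. Let $r=\min(\sigma+1,\lceil4/\epsilon\rceil)$. Give each sampled orbit weight one if $r=\sigma+1$, and weight equal to its multiplicity otherwise.

**Algorithm 1.** Choose compatible $h_1,\dots,h_r$, with repetitions allowed, maximizing the total weight of the sampled orbits that some $h_j$ does not split. On a test input $x$ with orbit $z$:

1. If $z$ was sampled, return its label.
2. Otherwise, if some $h_j$ does not split $z$, return $h_j(x)$ for the first such $j$.
3. Otherwise, return $h_1(x)$.

Maximality ensures that the target is rarely invariant on an orbit that reaches step 3. If the target splits such an orbit, it agrees there with $h_1$, apart from at most $\kappa$ orbits. Appendix B.2 shows that Algorithm 1 attains the upper bound of Theorem 2.

## 5 Noisy labels and arbitrary augmentations

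**Noisy labels.** Following [2], call $p$ a *noisy invariant task* if, for some $c:\mathcal Z\to\{0,1\}$, the label $c(M(x))$ is a most likely label for almost every $x$. The noise level may vary within an orbit. Define $n_{\rm ag}(\epsilon,\delta)$ as in Definition 2, over all such tasks, with the goal
$$R_p(\hat h)\le\inf_{h\in\mathcal H}R_p(h)+\epsilon.$$
Let $\kappa^+\ge\kappa$ be the supremum, over pairs $h,h'\in\mathcal H$, of the number of orbits on which they differ and which *at least one* of them splits.

**Theorem 3.** *For every class,*
$$c_0\,\frac{d+\kappa^+}{\epsilon^2}\ \le\ n_{\rm ag}(\epsilon,\delta)\ \le\ C\,\frac{(d+\kappa^+)\log(1/\delta)}{\epsilon^2}.$$

Example (a) has $\kappa^+=\infty$. It is learnable at the fast rate on realizable tasks, but it is not agnostically learnable.

**Arbitrary augmentations.** When the target is itself invariant, every ERM succeeds, even without an equivalence relation. Let $T(x)\subseteq\mathcal X$ be any set of augmentations of $x$, with $x\in T(x)$. Let $d_T$ be the largest size of a shattered set in which no point is an augmentation of another.

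**Theorem 4.** *Suppose that some $h^*\in\mathcal H$ equals $y$ on all of $T(x)$, almost surely. If*
$$n\ge \frac C\epsilon\Big(d_T\log\frac1\epsilon+\log\frac1\delta\Big),$$
*then with probability at least $1-\delta$, every $h\in\mathcal H$ that equals $y_i$ on $T(x_i)$ for all $i\le n$ has risk at most $\epsilon$.*

## 6 Summary of insights and relation to previous work

**PAC learning with augmentations.** The closest work is [1], which defines the model and the parameter $d$. Since a finite $\mu$ gives the rate $1/\epsilon$, example (b) has $\mu=\infty$. It is nevertheless learnable, so finiteness of $\mu$ does not characterize learnability.

Theorem 6 of [1] shows $\mu\ge\dim/2$. Here $\dim$ is the largest number of orbits on which every labeling is realized at some choice of representatives, with labelings that differ only on orbit $i$ sharing their representative of orbit $i$. No converse holds. Take infinitely many three-point orbits and two hypotheses, equal to $(0,0,1)$ and $(0,1,1)$ on each orbit. Then $\dim=1$ and $\kappa=\infty$.

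**Invariance of representations.** If $\mathcal H$ is closed under complement, $\kappa$ is the supremum of the number of orbits split by one hypothesis, and $\sigma(\sigma-1)\le\kappa$. Halfspace probes on a finite-dimensional encoder are thus learnable from augmented data if and only if halfspaces split boundedly many encoded orbits, and the rate is then fast. The invariant encoders of [2] have $\kappa=0$.

**Boosting and agnostic learning.** Example (b) reaches any constant error with a constant number of samples, yet needs $\Omega(\epsilon^{-2})$ samples in general. Boosting to the rate $1/\epsilon$ is therefore impossible in this model, where the learner cannot evaluate a predictor on the original inputs. Example (a) contrasts with the broad equivalence between realizable and agnostic learning in [4].

**The worst ERM.** For groups, $d_T=d$, and Theorem 1 of [1] gives the bound $O(\frac d\epsilon\log^3\frac d\epsilon+\frac1\epsilon\log\frac1\delta)$. Our Theorem 4 improves it and removes the group assumption. The remaining logarithm is necessary for some classes, even when $T(x)=\{x\}$ [5]. More recent analyses treat projection estimators [6] and information-theoretic generalization bounds [7], rather than distribution-free learnability.

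**Techniques.** Traces resemble partial concepts [8], except that our $*$ is compatible with both labels and theirs with neither. Maximizing coverage subject to making no errors recalls reliable learning [9], and $\sigma$ is a block analogue of the star number [10]. The lower bounds adapt the unseen-points argument of [11]. The logarithm in Proposition 1 arises as it does for $\epsilon$-nets [12]. Theorem 4 uses a fingerprint argument in the style of Kleitman and Winston [13].

## 7 Summary and outlook

Viewing hypotheses through a maximal invariant reduces learnability from augmented data to two conditions, and leaves only two nondegenerate finite rates up to a logarithm.

Several limitations remain. First, our bounds for an individual class leave a factor $\log(1/\epsilon)$, and a gap between the sum and the product of $d+\kappa$ and $\sigma$. Second, Algorithm 1 need not be computationally efficient. Finally, we treat only binary labels and access to complete sets of augmentations.

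# Appendix

## A Preliminaries

Let $\Phi(N,k)=\sum_{i\le k}\binom Ni$, and let $H_2$ be the binary entropy in bits. We use $\Phi(N,k)\le(eN/k)^k$ for $0<k\le N$, and $\Phi(N,k)\le2^{NH_2(k/N)}$ for $k\le N/2$. Note that $H_2(1/10)<1/2$.

Below, $P_n$ is the empirical measure of $n$ independent draws from $P$.

**Fact 1** (Sauer–Shelah–Pajor [14]). A family of subsets of a finite set has at most as many members as it has shattered sets. In particular, a family of VC dimension $k$ has at most $\Phi(N,k)$ restrictions to $N$ points.

**Fact 2** (relative deviations [15]). Let $\mathcal A$ be a set family with at most $\Pi$ restrictions to any $2n$ points. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $P(A)-P_n(A)\le2\sqrt{P(A)\ln(4\Pi/\delta)/n}$, and hence
$$P(A)\le2P_n(A)+\frac4n\ln\frac{4\Pi}\delta.$$

**Fact 3** (uniform convergence [16]). For a family of VC dimension $k$ and $n\ge C(k+\log\frac1\delta)/\epsilon^2$, we have $\sup_A|P(A)-P_n(A)|\le\epsilon$ with probability at least $1-\delta$.

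## B Proofs

### B.1 The complexity of traces

The parameter $d$ concerns individual inputs, whereas the learner sees orbits. The following lemma connects them. Let $V=100(d+\kappa)$.

**Lemma 1.** *For $b\in\{0,1\}$, the family $\{\bar h^{-1}(b):h\in\mathcal H\}$ has VC dimension less than $V$. Consequently, the traces have at most $(eN/V)^{2V}$ restrictions to any $N\ge V$ orbits.*

*Proof.* By symmetry, take $b=1$. Suppose that $z_1,\dots,z_V$ are shattered. For each $f\in\{0,1\}^V$, fix $h_f$ such that $\bar h_f(z_i)=1$ exactly when $f_i=1$. Draw $f$ uniformly.

Let $s_i$ be the probability that $h_f$ splits $z_i$. If $s_i>0$, let $a_i$ be the most probable nonconstant restriction of $h_f$ to $z_i$, and choose $x_i\in z_i$ with $a_i(x_i)=0$. Otherwise choose any $x_i\in z_i$.

Let $q_i\le s_i$ be the probability that $h_f$ splits $z_i$ with a restriction other than $a_i$. Outside this event, $h_f(x_i)=f_i$.

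For an independent copy $f'$, the hypotheses $h_f$ and $h_{f'}$ conflict on $z_i$ with probability at least $s_iq_i\ge q_i^2$, by the choice of $a_i$. Thus $\sum_iq_i^2\le\kappa$, and the average of the $q_i$ is at most $\sqrt{\kappa/V}\le1/10$.

Let $g=(h_f(x_i))_{i\le V}$. By subadditivity and concavity, the entropy of $f\oplus g$ is at most $VH_2(1/10)$. The $x_i$ lie in distinct orbits, so $g$ takes at most $\Phi(V,d)\le2^{VH_2(1/10)}$ values. Since $g$ and $f\oplus g$ determine $f$,
$$V\le2VH_2(1/10)<V,$$
a contradiction. The count follows by applying Fact 1 to both families. ∎

### B.2 Upper bound in Theorem 2

Fix a task with orbit labeling $c$ and target $h^*$, and let $P$ be the law of $M(x)$. The target is compatible, so Algorithm 1 is well defined.

**Where errors occur.** An error at an input of positive probability requires its orbit to be unsampled and to lie in one of
$$\begin{aligned}
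E_1&=\{z:\bar h_j(z)=1-c(z)\text{ for some }j\le r\},\\
E_2&=\{z:h_1,\dots,h_r\text{ all split }z\text{ and }h^*\text{ does not}\},\\
E_3&=\{z:h_1\text{ and }h^*\text{ conflict on }z\}.
\end{aligned}$$
Indeed, an error in step 2 gives $E_1$, and an error in step 3 gives $E_2$ or $E_3$. By compatibility, $E_1$ contains no sampled orbit. Also $|E_3|\le\kappa$.

**An exchange argument.** Put $h_{r+1}=h^*$. For $j\le r+1$, let $U_j$ be the set of sampled orbits that $h_j$ does not split but all the other $r$ hypotheses do. These sets are disjoint, and $U_{r+1}$ is the sampled part of $E_2$.

Removing $h_j$ from the list of $r+1$ hypotheses lowers the objective of Algorithm 1 by exactly the weight of $U_j$. Since $h_1,\dots,h_r$ is optimal, $U_{r+1}$ has the least weight. There are two cases.

- If $r=\sigma+1$, then $|U_{r+1}|\le\sigma$. Otherwise $U_1,\dots,U_r$ would each have at least $r$ elements and would give a block system of order $\sigma+1$. Set $F'=U_{r+1}$.
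- Otherwise the weights are multiplicities, so $P_n(E_2)\le1/(r+1)\le\epsilon/4$. Set $F'=\emptyset$.

Let $F$ be the unsampled part of $E_3$, and let
$$A=(E_1\cup E_2\cup F)\setminus F'.$$
In both cases $A$ contains every orbit on which an error occurs, and $P_n(A)\le\epsilon/4$.

**Generalization.** With $c$ and $h^*$ fixed, let $\mathcal A$ consist of all sets of this form, over all $h_1,\dots,h_r\in\mathcal H$, $|F|\le\kappa$ and $|F'|\le r$. This family does not depend on the sample.

The set $E_1\cup E_2$ is determined by the $r$ traces. By Lemma 1, for $2n\ge V$ the number of restrictions of $\mathcal A$ to $2n$ orbits is at most
$$(2en/V)^{2Vr}\,\Phi(2n,\kappa)\,\Phi(2n,r)\le(2en/V)^{4Vr}.$$
Fact 2 gives, with probability at least $1-\delta$,
$$R_p(\hat h)\le\frac\epsilon2+\frac4n\Big(4Vr\ln\frac{2en}V+\ln\frac4\delta\Big).$$
This is at most $\epsilon$ once $n\ge\frac C\epsilon(Vr\log\frac r\epsilon+\log\frac1\delta)$. Since $r\le5\min(\sigma+1,1/\epsilon)$, the bound follows. ∎

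### B.3 Lower bounds in Theorem 2

We use random tasks in which the orbit masses are fixed and each orbit carries one input. Inputs that we do not specify are chosen so that the target gives the prescribed label. This is always possible on an orbit that the target splits.

An orbit of mass $m$ is unsampled with probability $\pi=(1-m)^n$, which is at least $1/2$ when $n\le1/(2m)$.

**Lemma 2.** *Fix a random realizable invariant task $p$. Suppose that for every learner using $n$ samples there is a random variable $0\le Y\le R_p(\hat h)$ with $\mathbb EY\ge2\epsilon$ and $\mathbb EY^2\le(96\epsilon)^2$. Then $n(\epsilon,\delta)>n$ for $\delta\le10^{-4}$.*

*Proof.* The Paley–Zygmund inequality gives $\Pr[Y>\epsilon]\ge\frac14(2/96)^2>10^{-4}$. Some fixed task therefore defeats the learner. Smaller sample sizes fail too, because a learner may discard samples. ∎

**Dimension.** Let $1\le t\le d-1$, and take $t+1$ shattered inputs in distinct orbits. Give $t$ of them mass $16\epsilon/t$ each and independent uniform labels. Give the last one the remaining mass and label $0$.

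Let $Y\le16\epsilon$ be the error mass on the first $t$ inputs. An unsampled label is guessed wrongly with probability $1/2$. Hence $\mathbb EY\ge4\epsilon$ for $n\le t/(32\epsilon)$, and Lemma 2 applies.

**Conflicts.** Let $1\le t\le\kappa-1$, and let $h,h'$ conflict on $z_0,\dots,z_t$. Use the same masses and labels $c_i$, with $z_0$ taking the remaining mass. Draw the target $h^*$ uniformly from $\{h,h'\}$, independently of the labels.

For $i\ge1$, choose $u_i\in z_i$ with $h(u_i)\ne h'(u_i)$. Make $u_i$ the input of $z_i$ whenever $h^*(u_i)=c_i$.

Given any sample that misses $z_i$, the bits $c_i$ and $h^*(u_i)$ are independent and uniform. So with probability $1/4$, the input is $u_i$ and $\hat h(u_i)\ne c_i$. For $n\le t/(32\epsilon)$, the error mass $Y\le16\epsilon$ on $z_1,\dots,z_t$ thus has $\mathbb EY\ge2\epsilon$, and Lemma 2 applies.

**Blocks.** Let $k=\min(\sigma-1,\lfloor1/(8\epsilon)\rfloor)$, and suppose $k\ge1$. Take a block system of order $k+1$ and trim $B_1,\dots,B_k$ to $k$ orbits each. Give each of these orbits mass $m=8\epsilon/k$. Put the remaining mass on one orbit of $B_{k+1}$, labeled by the value of $h_{k+1}$ there.

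For $z\in B_j$ with $j\le k$, let $a_z=\bar h_j(z)\in\{0,1\}$. Choose $u_z\in z$ with $h_{k+1}(u_z)=1-a_z$. Independently pick one uniform *hole* in each of $B_1,\dots,B_k$. A hole $z$ has label $1-a_z$, and the other orbits of these blocks have label $a_z$. Now choose a scenario.

- *Scenario 0*, with probability $1/2$. The target is $h_{k+1}$, and each hole $z$ has input $u_z$.
- *Scenario $j\in\{1,\dots,k\}$*, with probability $1/(2k)$ each. The hole of $B_j$ is removed, the target is $h_j$, and each $z\in B_j$ has input $u_z$.

All these tasks are realizable. Let $Y$ be the error mass on the $k$ inputs specified in the scenario, so $Y\le km=8\epsilon$.

Fix $z\in B_j$. The labels outside $z$ have the same law in scenario $j$ as in scenario 0 conditioned on $z$ being a hole. Both events have probability $1/(2k)$. In both, the input of $z$ is $u_z$, but its labels are opposite. Given that $z$ is unsampled, the two conditional error probabilities therefore sum to one.

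Summing over the $k^2$ orbits, for $n\le1/(2m)=k/(16\epsilon)$ we get
$$\mathbb EY\ge k^2\cdot\frac{m\pi}{2k}\ge2\epsilon.$$
Lemma 2 applies again. If $d$ or $\kappa$ is infinite, $t$ can be arbitrarily large. This completes the proofs of Theorems 1 and 2. ∎

### B.4 Tightness (Proposition 1)

**The class.** For each prime $q\ge11$, let $\lambda_q=\lfloor\frac12\ln q\rfloor$ and $Z_q=\mathbb F_q^2\times\{1,\dots,\lambda_q\}$. A *thick line* is a set $\ell\times\{1,\dots,\lambda_q\}$, where $\ell$ is an affine line.

Let $\mathcal Z$ consist of $k$ disjoint copies of $\bigsqcup_qZ_q$. Let $\mathcal H$ contain the hypotheses $h_P$ of (1), where $P$ is empty or a thick line within each copy. Then $\kappa=0$.

Elements over the same point of a plane cannot be separated by thick lines, and two distinct points determine a line. Each copy therefore has VC dimension at most two, and $\mathcal H$ has VC dimension at most $2k$.

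**The task.** By Bertrand's postulate, choose a prime $q\in[\frac1{64\epsilon},\frac1{32\epsilon}]$, and write $\lambda=\lambda_q$. Use the uniform distribution on the $k$ copies of $Z_q$, so each orbit has mass $m=1/(kq^2\lambda)$. Let $n\le1/(2m)$.

Mark each orbit as a hole independently with probability $1/q$. Independently in each copy, with probability $1/2$, *plant* a uniform thick line of $Z_q$ and erase the holes on it. Let $P$ be the union of the planted lines. The labeled input of an orbit $z$ is:

- $(z,0)$ with label $0$, if $z$ is a hole;
- $(z,0)$ with label $1$, if $z\in P$;
- $(z,1)$ with label $1$, otherwise.

The hypothesis $h_P$ realizes this task. Let $Y$ be the error mass on inputs of the form $(z,0)$.

**First moment.** Fix $z$, and compare two events: its copy has no planted line and $z$ is a hole, or $z\in P$. Each has probability $1/(2q)$.

Let $Q$ and $Q'$ be the corresponding conditional laws of the other holes in that copy. With $\beta=1-1/q$, their likelihood ratio is
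$$L=\frac{dQ'}{dQ}=\frac1{q+1}\sum_{\ell\ni z}\frac{\mathbb 1[\ell\setminus\{z\}\text{ has no hole}]}{\beta^{q\lambda-1}},$$
where $\ell$ ranges over the $q+1$ thick lines through $z$.

Two of these lines share exactly $\lambda-1$ other orbits. Also $\beta^{q\lambda}\ge e^{-2\lambda}\ge1/q$ and $\beta^\lambda\ge1/2$. Hence
$$\mathbb E_QL^2\le\frac{\beta^{-(q\lambda-1)}}{q+1}+\beta^{-(\lambda-1)}\le3.$$
Since $\min(1,L)\ge L-L^2/4$, we obtain $\mathbb E_Q\min(1,L)\ge1/4$.

Let $\psi$ be the probability that $\hat h(z,0)=1$, given these other holes and given that $z$ is unsampled. The other copies are independent, so $\psi$ is the same function under both events. The contribution of $z$ to $\mathbb EY$ is therefore at least
$$\frac{m\pi}{2q}\,\mathbb E_Q\big[\psi+L(1-\psi)\big]\ge\frac{m\pi}{2q}\,\mathbb E_Q\min(1,L)\ge\frac m{16q}.$$
Summing over $z$ gives $\mathbb EY\ge1/(16q)$.

**Second moment.** We have $Y\le1/q+mB$, where $B\sim\mathrm{Bin}(1/m,1/q)$ counts the initial holes. Since $\mathbb E(mB)^2\le q^{-2}+m/q\le2q^{-2}$, it follows that $\mathbb EY^2\le(3/q)^2$.

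Lemma 2, applied at accuracy $1/(32q)\ge\epsilon$, gives
$$n(\epsilon,\delta)>\tfrac12kq^2\lambda\ge c_0k\,\epsilon^{-2}\log\tfrac1\epsilon.\qquad∎$$

### B.5 Noisy labels (Theorem 3)

**Upper bound.** Let $K=d+\kappa^+$ and
$$\Delta_z=\Pr[M(x)=z,\,y=1]-\Pr[M(x)=z,\,y=0].$$
The most likely label is constant on $z$. So the contribution of $z$ to the risk of any predictor exceeds that of $c\circ M$ by an amount in $[0,|\Delta_z|]$.

Fix $h_0\in\mathcal H$, and let $W$ be the set of orbits it splits. Each $h\in\mathcal H$ has an exceptional set $F_h$ of at most $\kappa^+$ orbits such that $h=h_0$ on $W\setminus F_h$, and $h$ splits no orbit outside $W\cup F_h$. We learn separately outside and inside $W$.

*Outside $W$.* Fix a representative $s(z)$ of each orbit. Let $\mathcal G$ contain the functions on $\mathcal Z\setminus W$ that differ from some $h\circ s$ on at most $\kappa^+$ orbits. It has at most $\Phi(t,d)\Phi(t,\kappa^+)$ restrictions to $t$ orbits. This is less than $2^t$ for $t=10K$, so the VC dimension of $\mathcal G$ is below $10K$.

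Replacing $h$ by $c$ on $F_h$ gives a member of $\mathcal G$ and does not increase the risk. By Fact 3, with $n\ge C(K+\log\frac1\delta)/\epsilon^2$ and probability at least $1-\delta/2$, an ERM over $\mathcal G$ loses at most $\epsilon/2$ outside $W$ against every $h$.

*Inside $W$.* Let $\hat\Delta_z$ be the empirical estimate of $\Delta_z$. Put $e_z=|\hat\Delta_z-\Delta_z|$ and $\theta=\epsilon/(8K)$. Predict the empirical majority label on $z$ if $|\hat\Delta_z|\ge\theta$, and follow $h_0$ otherwise. This can lose against $h$ on $z$ in only two ways.

- The majority label is used and is wrong. Then $e_z\ge\theta+|\Delta_z|$, so the loss is at most $|\Delta_z|\le e_z^2/(4\theta)$.
- We follow $h_0$ and $z\in F_h$. Then the loss is at most $|\Delta_z|\le\theta+e_z\le2\theta+e_z^2/(4\theta)$.

The total loss inside $W$ is at most $\epsilon/4+2K\|e\|_2^2/\epsilon$.

We have $\mathbb E\|e\|_2^2\le1/n$, and changing one sample changes $\|e\|_2$ by at most $2/n$. McDiarmid's inequality gives $\|e\|_2\le(1+\sqrt{2\ln(2/\delta)})/\sqrt n$ with probability at least $1-\delta/2$. The loss inside $W$ is thus at most $\epsilon/2$ when $n\ge CK\log(1/\delta)/\epsilon^2$.

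**Lower bound.** Let $\gamma=8\epsilon$. Take $t$ orbits of mass $1/t$ and independent uniform bits $c_i$. The label on orbit $i$ equals $c_i$ with probability $\frac12+\gamma$.

Flipping $c_i$ changes the law of the sample by at most $16n\gamma^2/t$ in KL divergence. By Pinsker's inequality, if $n\le t/(128\gamma^2)$, every guess of $c_i$ is wrong with probability at least $3/8$. Predicting $1-c_i$ at the input of orbit $i$ adds $2\gamma/t$ to the risk.

For $t\le d$, use shattered inputs. The expected excess risk is then at least $3\gamma/4$.

Next, suppose that $h$ splits $t$ orbits on each of which it differs from $h'$. We can take $t\ge\kappa^+/2$, or $t$ arbitrarily large if $\kappa^+=\infty$. In orbit $i$, choose $u_i$ with $h'(u_i)\ne h(u_i)$ and $v_i$ with $h(v_i)\ne h(u_i)$. Consider two equally likely scenarios.

- In the first, the input is whichever of $u_i,v_i$ is labeled $c_i$ by $h$. Then $h$ is Bayes optimal.
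- In the second, the input is the other point. Then $h'$ predicts $c_i$ whenever $c_i\ne h(u_i)$.

The learner's data have the same law in both scenarios. The expectations of the two excess risks therefore sum to at least
$$\frac{2\gamma}t\sum_{i=1}^t\Big(\Pr[\hat h(u_i)\ne c_i]+\Pr[\hat h(v_i)\ne c_i]-\Pr[c_i=h(u_i)]\Big)\ge\frac\gamma2.$$

In both constructions, the excess risk has mean at least $\gamma/4$ and never exceeds $2\gamma$. It therefore exceeds $\gamma/8=\epsilon$ with probability at least $1/16$. Hence $n_{\rm ag}(\epsilon,\delta)\ge\max(d,\kappa^+/2)/(8192\epsilon^2)$. ∎

### B.6 Arbitrary augmentations (Theorem 4)

**Symmetrization.** Let $m=\epsilon n/4$, and assume $n\ge8/\epsilon$. By Chebyshev's inequality, a hypothesis of risk above $\epsilon$ errs on at least $2m$ of $n$ fresh points with probability at least $1/2$. So the failure probability is at most twice the probability that some $h$ fits the augmented sample and errs on at least $2m$ fresh points.

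Pair the two samples and condition on the unordered pairs. Among the $2n$ indices, the training set $S$ contains one uniform index from each pair. Any fixed set of at least $m$ indices avoids $S$ with probability at most $2^{-m}$.

Let $N(i)=\{j:x_i\in T(x_j)\}$, which contains $i$, and write $N(I)=\bigcup_{i\in I}N(i)$. If $h$ fits the augmented sample and has error set $E=\{i:h(x_i)\ne h^*(x_i)\}$, then $N(E)$ avoids $S$. Suppose $|E|\ge2m$.

**A fingerprint.** Fix an integer $1\le k\le m$, and start with $I=\emptyset$. While $|N(I)|<m$ and some $i\in E$ has $|N(i)\setminus N(I)|>k$, add $i$ to $I$. The process stops with $|I|\le m/k+1\le2m/k$. Define
$$U_I=\{i\notin N(I):|N(i)\setminus N(I)|\le k\}.$$
Either $|N(I)|\ge m$, or $E\cap U_I=E\setminus N(I)$ has at least $m$ elements. Both sets avoid $S$, so it remains to count the possible sets $E\cap U_I$.

**Counting.** Join distinct $i,j\in U_I$ if $j\in N(i)$ or $i\in N(j)$. Every induced subgraph on $u$ vertices has at most $ku$ edges. We can therefore order $U_I$ so that each vertex has at most $2k$ later neighbors.

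Given a shattered subset of $U_I$, select an independent set from it greedily in this order. The selected points are shattered and none is an augmentation of another, so there are at most $d_T$ of them. Every unselected element of the subset is a later neighbor of a selected one.

Thus $U_I$ has at most $\Phi(2n,d_T)\,4^{kd_T}$ shattered subsets. Error sets shatter the same subsets as $\mathcal H$, so by Fact 1 this also bounds the number of sets $E\cap U_I$.

**Union bound.** Choose $k=\Theta(\log\frac1\epsilon)$ with $k\ge4\log_2(4ek/\epsilon)$. The assumed sample size ensures $k\le m$. The number of fingerprints $I$ is at most
$$\Phi(2n,2m/k)\le(4ek/\epsilon)^{2m/k}\le2^{m/2}.$$
The failure probability is therefore at most
$$2\big(1+\Phi(2n,d_T)\,4^{kd_T}\big)\,2^{-\epsilon n/8}.$$
This is at most $\delta$ when $n\ge\frac C\epsilon(d_T\log\frac1\epsilon+\log\frac1\delta)$. ∎
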